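\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rs}{R^{\mathrm{sto}}_T}
\newcommand{\Ra}{R^{\mathrm{adv}}_T}
\newcommand{\ind}{\mathrm{ind}}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\begin{document}
\title{The Minimax Regret of Stochastic Bandits on Every Side-Observation Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider the $K$-armed bandit problem in which playing an arm reveals its own reward and the rewards of its out-neighbors in a directed graph $G$. The general regret bounds for this problem use the independence number of $G$, and they leave a logarithmic gap. For stochastic rewards we close the gap on every graph. We define the packing entropy $\kappa(G)$ and prove that the minimax regret is $\Theta(\sqrt{\kappa(G)T})$, with universal constants, for every horizon $T\ge\kappa(G)^3$. A polynomial-time elimination algorithm attains this rate. We also prove that on every undirected graph, an adaptive adversary can increase the minimax regret by a factor of at most $O(\sqrt{\log\log K})$, and we construct graphs on which this factor is attained.
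\end{abstract}

\section{Introduction}

In a multi-armed bandit (MAB) problem, a player chooses one of $K$ arms in each of $T$ rounds and collects its reward. The {\em regret} is the expected amount by which the player falls behind the best single arm. How small the regret can be depends on what the player sees. The minimax regret is $\Theta(\sqrt{KT})$ if only the played arm is observed, and $\Theta(\sqrt{T\log K})$ if all arms are observed.

Mannor and Shamir \cite{MS11} described the intermediate cases by a {\em feedback graph}, with an edge from $j$ to $i$ when playing $j$ reveals the reward of $i$. One example is the one-sided full-information bandit \cite{CGGG17}, where arm $j$ reveals all arms $i\ge j$. For its stochastic version, Zhao and Chen \cite{ZC19} proved the bounds $O(\sqrt{T\log(KT)})$ and $\Omega(\sqrt{T\log K})$, and they proposed the study of other feedback structures.

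Auctions supply such structures. A seller who sees the bids above her reserve price can compute the revenue of every higher reserve, which is one-sided feedback. With a separate reserve for each bidder, the feedback graph becomes a product order.

The basic question is to find the minimax regret of a {\em given} graph. Let $\alpha$ be its independence number. Even for undirected graphs and long horizons, the general bounds are $\Omega(\sqrt{(\alpha+\log K)T})$ and $O(\sqrt{\alpha T\log(eK/\alpha)})$. Each is tight on some graphs, so no function of $K$ and $\alpha$ answers the question.

We answer it with the {\em packing entropy}
\[
\kappa(G)=\max\Big\{\sum_i y_i\ln\frac{e}{y_i}\ :\ y\ge0,\ \sum_{i\in N(j)}y_i\le1\ \text{ whenever } y_j>0\Big\},
\]
where $N(j)$ is the set of arms revealed by $j$. For every directed graph with self-loops, we show that the stochastic minimax regret is $O(\sqrt{\kappa T})$ (Section~\ref{sec-alg}), and that it is $\Omega(\sqrt{\kappa T})$ once $T\ge\alpha^2\kappa$ (Section~\ref{sec-low}). For every undirected graph, we show that the regret against an adaptive adversary is $O(\sqrt{\kappa T\log\log K})$ (Section~\ref{sec-alg}). This reduces the general gap between the adversarial upper and lower bounds from $\sqrt{\log K}$ to $\sqrt{\log\log K}$. The remaining factor is necessary on some graphs (Section~\ref{sec-low}). Section~\ref{sec-ex} computes $\kappa$ in several cases. The proofs omitted from the main text are in the supplementary material.

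\subsection{Related Work}
\textbf{Multi-armed bandit:}
The rate $\sqrt{KT}$ is due to \cite{ACFS02,AB09}, and the rate $\sqrt{T\log K}$ is classical \cite{CFHHSW97}. Our algorithm belongs to the elimination family \cite{EMM06}. As in MOSS \cite{AB09}, its confidence requirement falls to a constant at the finest accuracy.

\textbf{Multi-armed bandit with graph feedback:}
The rate $\sqrt{\alpha T}$ was established up to logarithmic factors in \cite{MS11,ACGMMS17,ACDK15}. Eldowa et al.~\cite{EECC23} proved $O(\sqrt{\alpha T\log(eK/\alpha)})$ for undirected graphs, and Zimmert and Lattimore \cite{ZL19} proved $O(\sqrt{\alpha T\log^3K})$ for directed graphs. The closest result to ours is that of Chen, He and Zhang \cite{CHZ24}: disjoint cliques of sizes $m_1,m_2,\dots$ have minimax regret $\Theta(\sqrt{T\sum_l\log(m_l+1)})$. The packing entropy extends their expression to all graphs. Stochastic rewards are studied in \cite{CKLB12,BES14,CHK16,LTW20}, and \cite{BES14} explores with a covering linear program. Fractional packings are used for weakly observable graphs in \cite{CHLZ21}. For $T$ below about $\alpha^3$ it can pay to play a bad but informative arm, and the rate changes \cite{KC23}. Some condition on $T$ is therefore needed in our lower bound.

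\textbf{Proof techniques:}
Our adversarial upper bound starts from minimax duality and the information-theoretic analysis of Thompson sampling \cite{RV16,BDKP15,LS19}, which was applied to graphs in \cite{LZS18,BS20}. The new part is Lemma~\ref{lem-types}, which extracts packings from the posterior process. The random deletion in Lemma~\ref{lem-tame} is inspired by the planting proof \cite{MNSZ22} of the spread lemma \cite{ALWZ21}.

\section{Model}\label{sec-model}

Let $G$ be a known directed graph on $[K]$, $K\ge2$, with all self-loops. We write $N(j)$ for the out-neighbors of $j$ and $N^-(i)$ for the in-neighbors of $i$. The graph is undirected if $N=N^-$. A set is independent if no edge, in either direction, joins two distinct members. We denote the largest size of an independent set by $\alpha$, and the number of independent sets by $\ind(G)$. For a vector $y$, let $y(S)=\sum_{i\in S}y_i$ and $|y|=y([K])$.

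\begin{definition}[Bandit with graph feedback]
In round $t$ the environment fixes $X^{(t)}\in[0,1]^K$. The player chooses $I_t$, receives $X^{(t)}_{I_t}$, and sees $X^{(t)}_i$ for $i\in N(I_t)$. A {\em stochastic} environment draws the vectors $X^{(t)}$ independently from one distribution, under which the arms may be correlated. An {\em adversarial} environment chooses $X^{(t)}$ as a function of $I_1,\dots,I_{t-1}$ and its own randomness.
\end{definition}

\begin{definition}[Minimax regret]
The regret is $\max_i\E\sum_{t=1}^T(X^{(t)}_i-X^{(t)}_{I_t})$. Its minimax values over stochastic and adversarial environments are $\Rs(G)$ and $\Ra(G)$.
\end{definition}

Clearly $\Rs(G)\le\Ra(G)$. In the stochastic case, $\mu_i$ is the mean of arm $i$, $i^*$ is a best arm, and $\mu^*=\mu_{i^*}$. Asymptotic notation hides only universal constants.

\begin{definition}[Packing entropy]
A {\em packing} is a vector $y\in[0,1]^K$ such that $y(N(j))\le1$ for every $j$ with $y_j>0$. Its entropy is $H(y)=\sum_iy_i\ln(e/y_i)$. We let $\kappa=\kappa(G)$ be the largest entropy of a packing.
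\end{definition}

\begin{proposition}\label{prop}
Every packing has $|y|\le5\alpha$, and
\[\max\{\alpha,1+\ln K\}\le\kappa\le5\ln\ind(G)\le5\alpha\ln(eK/\alpha).\]
\end{proposition}

The proof is in Appendix~\ref{app-basic}.

\section{Algorithm and Regret Analysis}\label{sec-alg}

\subsection{Elimination Based Algorithm}

The algorithm explores with distributions that are dual to packings.

\begin{lemma}\label{lem-design}
Let $k\ge2\kappa$. Every nonempty $A\subseteq[K]$ has a distribution $q_A$ on $A$ such that the numbers $h_i=k\,q_A(N^-(i))$ satisfy $h_i\ge1$ for all $i\in A$ and $\sum_{i\in A}e^{-h_i}\le k$.
\end{lemma}
\begin{proof}
Let $x\ge0$, supported in $A$, minimize the convex function
\[f(x)=|x|+\sum_{i\in A}e^{-x(N^-(i))}.\]
Put $y_i=e^{-x(N^-(i))}$ on $A$ and $y_i=0$ elsewhere. Optimality gives $y(N(j))\le1$ for $j\in A$, with equality when $x_j>0$. So $y$ is a packing, and $|x|=\sum_jx_jy(N(j))=\sum_iy_i\ln(1/y_i)$. Hence $f(x)=H(y)\le\kappa$.

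Next let $x'\ge0$, supported in $A$, minimize $|x'|$ subject to $x'(N^-(i))\ge1$ for $i\in A$. By linear programming duality, $|x'|$ is the mass of a packing, so $|x'|\le\kappa$. Take $q_A$ proportional to $x+x'$. Then $kq_A\ge x+x'$, which gives both claims.\qed
\end{proof}

Since $h_i$ can be as small as $1$, about $k$ poor arms may survive an elimination step, and $q_A$ might concentrate on them. We therefore screen the active arms first, and then explore with the distribution used in a random round of the screening. A third step locates $\mu^*$ without identifying the best arm.

Let $\eps_s=\frac14(\frac34)^s$, let $m$ be the least $s\ge0$ with $k/\eps_s^2\ge T$, and put
\[L_s=m-s+4,\qquad n_s=\lceil kL_s/\eps_s^2\rceil .\]
Within a step, the {\em $\theta$-deficit} of arm $j$ is the sum of $\theta-X^{(t)}_j$ over the rounds of that step in which $j$ has been played. Algorithm~\ref{alg} describes one run. If $A$ ever becomes empty, the run is aborted and a fresh run begins. Play stops after $T$ rounds in total.

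\begin{algorithm}[t]
\caption{One run of the elimination algorithm}\label{alg}
\begin{algorithmic}[1]
\Require Horizon $T$ and parameter $k$.
\State $A\gets[K]$, $a\gets0$.
\For{phase $s=0,\dots,m$, with $(\eps,L,n)=(\eps_s,L_s,n_s)$}
\State \textbf{Screen.} For $n$ rounds, play an arm drawn from $q_A$ for the current $A$. Remove an arm from $A$ as soon as its $(a-\eps)$-deficit reaches $L/\eps$.
\State Let $B$ be the set $A$ at the start of a uniformly random screening round.
\State \textbf{Survey.} Play $n$ independent draws from $q_B$. Let $\Sigma_i(\theta)$ be the sum of $X^{(t)}_i-\theta$ over the survey rounds in which $i$ was observed.
\State $A\gets\{i\in B:\Sigma_i(a-\eps)\ge0\}$, \ $C\gets\{i\in B:\Sigma_i(a+2\eps)\ge0\}$.
\State \textbf{Check.} For at most $n$ rounds, while $C\ne\emptyset$, play the first arm of $C$. Remove it from $C$ as soon as its $(a+2\eps)$-deficit reaches $L/\eps$.
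\State If $C\ne\emptyset$, set $a\gets a+\eps$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Stochastic regret bound]\label{thm-sto}
For every directed graph $G$ with self-loops and every $T$, the algorithm with $k=2\kappa$ has regret $O(\sqrt{\kappa T})$ in every stochastic environment.
\end{theorem}

Our second bound is obtained by duality, and its algorithm is not explicit.

\begin{theorem}[Adversarial regret bound]\label{thm-adv}
For every undirected graph $G$ with self-loops and every $T$,
\[\Ra(G)=O(\sqrt{DT}),\qquad D=\sum_{b=0}^\infty\delta_b,\qquad\delta_b=\min\Big\{\alpha,\frac{\kappa}{b+1},\frac{K}{2^b}\Big\}.\]
\end{theorem}

The last two terms of the minimum give $D=O(\kappa\log\log(4K))$. The first and last give $D=O(\alpha\log(eK/\alpha))$, so Theorem~\ref{thm-adv} is never worse than the bound of \cite{EECC23} by more than a constant.

\begin{remark}
The algorithm does not need to know $\kappa$. Start with $k=2$. Whenever the two programs of Lemma~\ref{lem-design} return $f(x)+|x'|>k$, double $k$ and start again. The proof below uses Lemma~\ref{lem-design} only for sets that are actually encountered, so each value of $k$ contributes $O(\sqrt{kT})$, and $k$ stays $O(\kappa)$. Constant-factor solutions of the programs suffice. Thus the algorithm runs in polynomial time.
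\end{remark}

\subsection{Proof of Theorem \ref{thm-sto}}

We analyze one run, without cutting it off at round $T$. Let $a_s$ be the value of $a$ at the start of phase $s$. We first show that $a_s$ is usually close to $\mu^*$, and then that the played arms are on average not far below $a_s$. Both parts use the following standard estimates, proved in Appendix~\ref{app-basic}.

\begin{lemma}\label{lem-conc}
The following hold conditionally on the history before a step.
\begin{enumerate}
\item[(i)] If $\mu_j\ge\theta+\eps$, the $\theta$-deficit of $j$ reaches $L/\eps$ with probability at most $e^{-L}$.
\item[(ii)] In a screen or check with threshold $\theta$, an arm with $\mu_j<\theta$ is played at most $2L/(\eps(\theta-\mu_j))$ times in expectation.
\item[(iii)] In a survey, an arm $i\in B$ with $\mu_i\ge\theta+\eps$ has $\Sigma_i(\theta)<0$ with probability at most $e^{-L}$. The expected number of $i\in B$ with $\mu_i\le\theta-\eps$ and $\Sigma_i(\theta)\ge0$ is at most $ke^{1-L}$.
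\end{enumerate}
\end{lemma}

\begin{definition}
Phase $s$ is {\em sound} if the run reaches it with $i^*\in A$ and $\mu^*\in[a_s,a_s+4\eps_s]$. The end of the run counts as phase $m+1$.
\end{definition}

\begin{lemma}\label{lem-sound}
Phase $0$ is sound. If phase $s$ is sound, then phase $s+1$ is sound with conditional probability at least $1-8e^{-L_s}$.
\end{lemma}
\begin{proof}
Since $\mu^*\ge a$, the screen and the survey each remove $i^*$ from $A$ with probability at most $e^{-L}$. The next interval is $[a,a+3\eps]$ or $[a+\eps,a+4\eps]$, and both contain $\mu^*$ if $\mu^*\in[a+\eps,a+3\eps]$.

If $\mu^*>a+3\eps$ and $i^*\in B$, then $i^*$ enters $C$ and stays there except with probability $2e^{-L}$, and in that case $a$ is raised.

If $\mu^*<a+\eps$, parts (ii) and (iii) of Lemma~\ref{lem-conc} bound the expected length of the check by $ke^{1-L}\cdot2L/\eps^2\le2e^{1-L}n$. So $a$ is raised with probability at most $2e^{1-L}$. Finally, $2+2e<8$.\qed
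\end{proof}

\begin{lemma}\label{lem-short}
The expected sum of $(a_s-\mu_{I_t})^+$ over phase $s$ is at most $24\eps_sn_s$.
\end{lemma}
\begin{proof}
Call an arm weak if its mean is below $a_s-4\eps_s$. There is none for $s=0$. For $s\ge1$ we have $a_s-4\eps_s\le a_{s-1}-2\eps_{s-1}$. By Lemma~\ref{lem-conc}(iii), phase $s$ starts with at most $k$ weak active arms in expectation.

Consider the screen or the check. Arms that are not weak contribute at most $4\eps n$. A weak arm has $a-\mu_j\le2(\theta-\mu_j)$, so by Lemma~\ref{lem-conc}(ii) it contributes at most $4L/\eps$ in expectation. Each of the two steps thus contributes at most $4\eps n+4kL/\eps\le8\eps n$.

The survey repeats $n$ times the distribution of a uniformly random screening round. Its expected contribution is therefore at most that of the screen.\qed
\end{proof}

\begin{proof}[of Theorem \ref{thm-sto}]
If $m=0$, the regret is at most $T\le4\sqrt{kT}$. Let $m\ge1$. The value of $a$ never decreases in a run, so $\mu^*-a_s\le4\eps_r$ whenever a phase $r\le s$ is sound. Splitting according to the first unsound phase gives
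\[\E\big[(\mu^*-a_s)^+\,\I\{\text{phase $s$ is reached}\}\big]\le4\eps_s+\sum_{r<s}32e^{-L_r}\eps_r\le5\eps_s,\]
because $e^{-L_r}\eps_r\le e^{-4}2^{r-m}\eps_m$. A phase has at most $3n_s$ rounds. With Lemma~\ref{lem-short}, the expected regret of a run is at most
\[39\sum_{s\le m}\eps_sn_s\le\frac{78k}{\eps_m}\sum_{u\ge0}(u+4)\Big(\frac34\Big)^u=O(\sqrt{kT}),\]
where we used $k/\eps_{m-1}^2<T$.

A run is aborted with probability at most $\sum_s8e^{-L_s}<1/2$, and a completed run has at least $T$ rounds. Runs are independent and identically distributed, and all gaps $\mu^*-\mu_i$ are nonnegative. By Wald's identity, the total regret is at most twice that of one run.\qed
\end{proof}

\subsection{Proof of Theorem \ref{thm-adv}}

The player can replace each observed reward by an independent Bernoulli variable with that mean, so we may assume that rewards are binary. There are then finitely many deterministic players, and finitely many pairs of a deterministic adversary and a comparator arm. By the minimax theorem, it suffices to bound the expected regret when such a pair is drawn from a known prior.

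Let $J$ be the comparator, and let $\E_t$ denote expectation given the player's history before round $t$. Let $p_t$ be the posterior distribution of $J$, which is a martingale. We draw $I_t$ from $p_t$. Put
\[P_t(i)=p_t(N(i)),\qquad d_t(i)=\E_t[X^{(t)}_i\mid J=i]-\E_t[X^{(t)}_i],\]
and ignore arms with $p_t(i)=0$. The regret equals $\E\sum_{t,i}p_t(i)d_t(i)$. We have
\begin{equation}\label{eq-info}
\E_t\Big(\sqrt{p_{t+1}(i)}-\sqrt{p_t(i)}\Big)^2\ge p_t(i)P_t(i)d_t(i)^2 .
\end{equation}
Indeed, let $Q_j$ and $Q_j^i$ be the conditional laws of the feedback from playing $j$, without and with conditioning on $J=i$. By Bayes' rule, the left side is
\[p_t(i)\sum_jp_t(j)\sum_o\Big(\sqrt{Q^i_j(o)}-\sqrt{Q_j(o)}\Big)^2.\]
The inner sum is at least the squared total variation distance. This is at least $d_t(i)^2$ when $j\in N(i)$.

For integers $a,b\ge0$, say that arm $i$ has {\em type} $(a,b)$ in round $t$ if
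\[2^{-a-1}<P_t(i)\le2^{-a},\qquad2^{-a-b-1}<p_t(i)\le2^{-a-b}.\]
The {\em rank} of this type is the least integer $g\ge0$ with $2^a\le2^g\delta_b$. Let $U_{a,b}$ be the set of arms that have type $(a,b)$ in some round, and let $m_{a,b}=2^{-b}\E|U_{a,b}|$. The next lemma is where the packing entropy enters.

\begin{lemma}\label{lem-types}
(i) For all $a,b$, we have $m_{a,b}\le\min\{2^{a+1},80\delta_b\}$.
(ii) In every round $t$, the arms of rank $g$ have total $p_t$-mass at most $68\cdot2^{-g}$.
\end{lemma}
\begin{proof}
Let $y_i=2^{-b_i}$ on a set $U$ and $y_i=0$ elsewhere, where $b_i\ge0$. If we keep the arms with $y(N(i))\le8$ and divide by $8$, we get a packing. Since $b+1\le2\ln(e2^b)$, Markov's inequality and Proposition~\ref{prop} give
\begin{align}
\sum_iy_i(b_i+1)&\le16\kappa+\tfrac18\sum_iy_i(b_i+1)\,y(N(i)),\label{eq-qp}\\
|y|&\le40\alpha+\tfrac18\sum_iy_i\,y(N(i)).\label{eq-qa}
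\end{align}

(i) Let $U=U_{a,b}$, and let $\tau_i$ be the first round in which $i$ has type $(a,b)$. The maximal inequality for nonnegative martingales gives $\Pb(i\in U)\le2^{a+b+1}p_1(i)$. Hence $m_{a,b}\le2^{a+1}$.

Now condition on the history before round $\tau_i$ and apply the same inequality. The expected number of $j\in N(i)\cap U$ with $\tau_j\ge\tau_i$ is at most $2^{a+b+1}P_{\tau_i}(i)\le2^{b+1}$. As $G$ is undirected, it follows that
\[\E\sum_{i\in U}|N(i)\cap U|\le2^{b+2}\E|U|.\]
With all $b_i=b$, this says $\E\sum_iy_iy(N(i))\le4m_{a,b}$. Taking expectations in \eqref{eq-qp} and \eqref{eq-qa} yields $m_{a,b}\le32\kappa/(b+1)$ and $m_{a,b}\le80\alpha$. The bound $m_{a,b}\le K2^{-b}$ is trivial.

(ii) We may assume $g\ge1$. Write $(a_i,b_i)$ for the type of $i$, and split the arms of rank $g$ according to the term that attains $\delta_{b_i}$.

If it is $K2^{-b_i}$, then $p_t(i)\le2^{1-g}/K$, so these arms have mass at most $2^{1-g}$.

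If it is $\alpha$, then $P_t(i)\le2^{1-g}/\alpha$. Every distribution $p$ on an undirected graph with self-loops satisfies $\sum_ip(i)/p(N(i))\le\alpha$ \cite[Lemma~3]{MS11}. So these arms also have mass at most $2^{1-g}$.

Let $U$ consist of the remaining arms, and let $\Lambda=2^g\kappa$. On $U$ we have $\Lambda/2<2^{a_i}(b_i+1)\le\Lambda$, and therefore $\Lambda p_t(i)/2\le y_i(b_i+1)\le2\Lambda p_t(i)$. By the symmetry of $G$,
\[\sum_{i\in U}y_i(b_i+1)\,y(N(i))\le2\Lambda\sum_{j\in U}y_jP_t(j)\le4\sum_{j\in U}y_j(b_j+1).\]
So \eqref{eq-qp} gives $\sum_iy_i(b_i+1)\le32\kappa$, and $p_t(U)\le64\cdot2^{-g}$.\qed
\end{proof}

\begin{proof}[of Theorem \ref{thm-adv}]
Fix a type $(a,b)$. Let $u=2^{-a-b}$ and $\phi(x)=ux/(u+x)$. For $u/2<x\le u$ and $x'\ge0$,
\[\phi(x)+\phi'(x)(x'-x)-\phi(x')=\frac{u^2(x'-x)^2}{(u+x)^2(u+x')}\ge\frac{(\sqrt{x'}-\sqrt x)^2}{8}.\]
Since $\phi$ is concave, $\phi(p_t(i))$ is a nonnegative supermartingale. It is at most $u/2$ when $i$ first has type $(a,b)$. By \eqref{eq-info}, its expected decrease in each round of this type is at least $2^{-a-4}p_t(i)d_t(i)^2$. Consequently
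\[\E\sum_{t,i}\I\{i\text{ has type }(a,b)\text{ in round }t\}\,p_t(i)d_t(i)^2\le8m_{a,b}.\]

We sum this over the types of a given rank, using Lemma~\ref{lem-types}(i). For rank $0$, the numbers $m_{a,b}$ add up to at most $\sum_b\sum_{a:2^a\le\delta_b}2^{a+1}\le4D$. A rank $g\ge1$ has at most one $a$ for each $b$, so they add up to at most $80D$. By the Cauchy--Schwarz inequality within each rank and Lemma~\ref{lem-types}(ii), the regret is at most
\[\sum_{g\ge0}\sqrt{68\cdot2^{-g}T}\,\sqrt{640D}=O(\sqrt{DT}).\]\qed
\end{proof}

\section{Lower Bound}\label{sec-low}

We hide one good arm in a set $S$. Under $\Pb_0$, the arms of $S$ are independent Bernoulli variables with mean $1/2$, and all other arms have reward $0$. For $i\in S$, the instance $\Pb_i$ raises the mean of $i$ to $1/2+\eps$, where $\eps\le1/4$. Let $\mathcal E_i$ be the event that $i$ is played more than $T/2$ times. Call an algorithm {\em frugal} if it never plays outside $S$ more than $\eps T$ times.

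\begin{lemma}\label{lem-red}
If every frugal algorithm has some $i\in S$ with $\Pb_i(\mathcal E_i)\le3/4$, then $\Rs(G)\ge\eps T/8$. Moreover, $\Rs(G)=\Omega(\sqrt{\alpha T})$ for $T\ge\alpha^3$.
\end{lemma}

The second claim is the known bound of \cite{MS11,ACGMMS17}. To go further, we would like to take $S$ to be the support of an optimal packing $y$. One play in $S$ observes $y$-mass at most $1$, and arm $i$ should need about $\eps^{-2}\ln(e/y_i)$ observations. This suggests that finding the good arm takes $\kappa/\eps^2$ rounds.

The obstacle is adaptivity. After a few samples only a sparse set of arms looks promising. If there are very many possible observers, one of them may happen to see a large part of that set. The following lemma removes such observers and keeps a constant fraction of the entropy. Throughout, $t_0$ is a sufficiently large universal constant.

\begin{lemma}\label{lem-tame}
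Suppose $\kappa\ge20t_0\alpha$. There are a packing $z$, a partition of its support $S$ into possibly empty layers $S_1,S_2,\dots$, numbers $a_r\ge rt_0$ and $b_r=e^{a_r/8}$, and labels $h_i\in[a_r,b_r)$ for $i\in S_r$, such that
\begin{enumerate}
\item[(i)] $z_i\le e^{-h_i/2}$ for all $i\in S$;
\item[(ii)] $\sum_{i\in S}z_ih_i\ge\kappa/192$;
\item[(iii)] every $i\in S_r$ has at most $e^{2b_r}$ in-neighbors in $S$.
\end{enumerate}
\end{lemma}

Property (iii) allows a union bound over the observers of an arm, which gives the next lemma.

\begin{lemma}\label{lem-search}
Let $S$ be as in Lemma~\ref{lem-tame}, $T\ge\alpha^2\kappa$ and $\eps=10^{-3}\sqrt{\kappa/T}$. Every frugal algorithm has some $i\in S$ with $\Pb_i(\mathcal E_i)\le1/2$.
\end{lemma}

\begin{theorem}[Stochastic minimax regret]\label{thm-main}
For every directed graph $G$ with self-loops and every $T\ge\alpha^2\kappa$,
\[\Rs(G)=\Theta\big(\sqrt{\kappa(G)\,T}\big).\]
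\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm-sto}. If $\kappa<20t_0\alpha$, the lower bound is the second claim of Lemma~\ref{lem-red}. Otherwise it follows from Lemma~\ref{lem-search} and the first claim.\qed
\end{proof}

Theorems~\ref{thm-adv} and~\ref{thm-main} show that $\Ra(G)/\Rs(G)=O(\sqrt{\log\log(4K)})$ for undirected graphs and $T\ge\alpha^2\kappa$. This ratio cannot be improved.

\begin{theorem}[Adversarial lower bound]\label{thm-sep}
For every integer $r\ge1$ there is an undirected graph with $\log K=\Theta(2^r)$ and $\kappa=\Theta(\log K)$ such that, for all $T\ge(r2^r)^3$,
\[\Ra(G)=\Omega\big(\sqrt{\kappa T\log\log K}\big).\]
\end{theorem}

Appendix~\ref{app-low} proves the three lemmas and Theorem~\ref{thm-sep}.

\section{Examples}\label{sec-ex}

The rates below are for stochastic rewards and $T\ge\alpha^2\kappa$.
\begin{enumerate}
\item \emph{One-sided feedback.} The first arm in the support of a packing sees the whole support, so $|y|\le1$ and $\kappa=1+\ln K$. The regret is $\Theta(\sqrt{T\log K})$.
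\item \emph{Disjoint cliques.} The packing entropy is additive over components, so cliques of sizes $m_l$ give $\kappa=\sum_l(1+\ln m_l)$. This recovers the expression of \cite{CHZ24}.
\item \emph{Complete multipartite graphs.} Let all parts have size $\alpha$. A packing inside one part has entropy at most $\alpha$, and a packing that meets two parts has mass at most $2$. So $\kappa=\Theta(\alpha+\log K)$. For $\alpha=\Theta(\log K)$ the regret is $\Theta(\sqrt{T\log K})$. Equal disjoint cliques with the same $K$ and $\alpha$ have regret $\Theta(\sqrt T\log K)$.
\item \emph{Product orders.} Let the arms be $[n]^d$ with $d\ge2$, and let each arm reveal all coordinatewise larger arms. Independent sets are antichains, and $[n]^2$ has $\binom{2n}{n}$ of them. Slicing gives $\ind(G)\le4^{n^{d-1}}$. Also $\alpha\ge n^{d-1}/d$, since arms with the same coordinate sum form an antichain. By Proposition~\ref{prop}, $n^{d-1}/d\le\kappa\le7n^{d-1}$. So the factor $\log n$ present for $d=1$ disappears for every fixed $d\ge2$.
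\end{enumerate}

\section{Conclusion and Further Work}

The packing entropy determines, up to a universal constant, the long-horizon stochastic minimax regret of every feedback graph with self-loops. On undirected graphs it also determines the adversarial minimax regret up to a factor $\sqrt{\log\log K}$, which is the exact worst-case price of an adaptive adversary.

The adversary of Theorem~\ref{thm-sep} reacts to the player. We do not know whether an oblivious adversary can force more than $O(\sqrt{\kappa T})$ on an undirected graph. It also remains to find an efficient algorithm for Theorem~\ref{thm-adv}, and to obtain constant-factor rates for $T<\alpha^2\kappa$.

\appendix
\section*{Supplementary Material}

\section{Missing Proofs in Sections \ref{sec-model} and \ref{sec-alg}}\label{app-basic}

\begin{proof}[of Proposition \ref{prop}]
The indicator of an independent set is a packing, and so is the constant vector $1/K$. This gives the lower bound.

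Given a packing $y$, select each arm $i$ independently with probability $y_i/e$. Let $Q$ consist of the selected arms that see no other selected arm. Then $Q$ is independent, and $\Pb(i\in Q)\ge(1-1/e)y_i/e\ge y_i/5$. Hence $|y|\le5\alpha$.

For every set $Q_0$ we have $\Pb(Q=Q_0)\le\prod_{i\in Q_0}(y_i/e)$. So the Shannon entropy of $Q$ is at least $\E\sum_{i\in Q}\ln(e/y_i)\ge H(y)/5$. It is also at most $\ln\ind(G)$. Finally, $\ind(G)\le\sum_{l\le\alpha}\binom Kl\le(eK/\alpha)^\alpha$.\qed
\end{proof}

\begin{proof}[of Lemma \ref{lem-conc}]
Hoeffding's lemma gives $\E e^{\lambda(X_j-\mu_j)}\le e^{\lambda^2/8}$ for real $\lambda$.

(i) The exponential of $8\eps$ times the deficit is a supermartingale. The maximal inequality bounds the probability by $e^{-8L}$.

(ii) The quantity $a_s+4\eps_s$ starts at $1$ and never increases, so $\theta\le1$. The final deficit is therefore at most $L/\eps+1\le2L/\eps$. Its expectation is $\theta-\mu_j$ times the expected number of plays.

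(iii) Let $h_i=kq_B(N^-(i))$. Arm $i$ is observed in each round independently with probability $h_i/k$. The Chernoff bound with $\lambda=\pm4\eps$ shows that each of the two error probabilities is at most
\[\Big(1-\frac{h_i}k\big(1-e^{-2\eps^2}\big)\Big)^n\le e^{-nh_i\eps^2/k}\le e^{-Lh_i}.\]
Since $h_i\ge1$, this is at most $e^{-L}$ and at most $e^{1-L}e^{-h_i}$. Sum the latter bound over $B$ with Lemma~\ref{lem-design}.\qed
\end{proof}

\section{Lower Bound Proofs}\label{app-low}

Let $O_i(t)$ be the number of observations of arm $i$ in the first $t$ rounds. We include the algorithm's random seed in the initial history, so $I_t$ is determined by the history after round $t-1$.

\subsection{Proof of Lemma \ref{lem-red}}

Make a given algorithm frugal by playing a fixed arm of $S$ from the moment it would exceed its allowance. Take $i$ with $\Pb_i(\mathcal E_i)\le3/4$ for the modified algorithm. With $\Pb_i$-probability at least $1/4$, the original algorithm either plays outside $S$ more than $\eps T$ times or plays $i$ at most $T/2$ times. In both cases the gaps of the played arms add up to at least $\eps T/2$.

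For the second claim, let $S$ be a maximum independent set, or any two arms if $\alpha=1$. Let $\eps=\frac1{10}\sqrt{\alpha/T}\le1/(10\alpha)$. A play in $S$ reveals at most two arms of $S$, so a frugal algorithm has
\[\sum_{i\in S}O_i(T)\le2T+\eps T|S|\le3T.\]
The laws of the history satisfy $\mathrm{KL}(\Pb_0\|\Pb_i)\le4\eps^2\E_0O_i(T)$. The events $\mathcal E_i$ are disjoint. Pinsker's and Jensen's inequalities now give
\[\frac1{|S|}\sum_{i\in S}\Pb_i(\mathcal E_i)\le\frac1{|S|}+\sqrt{\frac{6\eps^2T}{|S|}}\le\frac34.\]\qed

\subsection{Proof of Lemma \ref{lem-tame}}

\emph{Separating the scales.}
Let $y$ be an optimal packing, and let $h_i=\ln(e/y_i)$ on its support. Discard the arms with $h_i<t_0$, which carry entropy at most $5t_0\alpha\le\kappa/4$. Also discard the arms with $y(N^-(i))>h_i$. They carry entropy at most
\[\sum_iy_i\,y(N^-(i))=\sum_jy_j\,y(N(j))\le5\alpha\le\kappa/4.\]

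Let $t_{u+1}=e^{t_u/8}$. Sort the remaining arms into the bands $h_i\in[t_u,t_{u+1})$, and keep the residue class of $u$ modulo $3$ with the most entropy. Call the kept bands $V_1,V_2,\dots$, with label ranges $[a_r,b_r)$, and set $y=0$ elsewhere. Then $H(y)\ge\kappa/6$, $a_r\ge rt_0$ and $b_r=e^{a_r/8}$.

Put $\ell_1=1$, $\ell_r=e^{b_{r-1}}$ for $r\ge2$, and $M_r=\ell_r^2$. For $r\ge2$ we have $a_r=\exp(e^{b_{r-1}/8}/8)$. Since $t_0$ is large,
\begin{equation}\label{eq-scales}
\sum_{r\ge2}\frac1{\ell_r}\le\frac18,\qquad M_rb_{r-1}\le\frac{a_r}8\ \ (r\ge2),\qquad M_r\le\frac{a_r}2\ \ (r\ge1).
\end{equation}
Write $V_{<r}=\bigcup_{s<r}V_s$. For $j\in V_r$ let $\Gamma(j)=N(j)\cap V_{<r}$. Every arm of $V_{<r}$ has weight at least $1/\ell_r$, so $|\Gamma(j)|\le\ell_r$.

\smallskip\noindent\emph{Random deletion.}
We do the following independently for each $r$. Draw independent variables $\xi_j\sim\mathrm{Poisson}(M_ry_j)$ for $j\in V_r$. Independently, mark each arm of $V_{<r}$ with probability $1/\ell_r$. Let $F_r\subseteq V_{<r}$ be the union of the marked arms and of all $\Gamma(j)$ with $j\in V_r$ and $\xi_j>0$. Define new weights
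\[w_j=\E[\xi_j\mid F_r]/M_r\qquad(j\in V_r).\]
Then $\E w_j=y_j$. The Poisson identity $\E[\xi f(\xi)]=\E[\xi]\,\E f(\xi+1)$ shows that, on the event $F_r=F$,
\[w_j=y_j\,\frac{\Pb(F_r\cup\Gamma(j)=F)}{\Pb(F_r=F)}.\]
The event that all of $\Gamma(j)$ is marked is independent of $F_r\cup\Gamma(j)$, and it implies $F_r=F_r\cup\Gamma(j)$. Its probability is at least $\ell_r^{-\ell_r}\ge e^{-M_r}$. Therefore
\begin{equation}\label{eq-w}
w_j\le e^{M_r}y_j,\qquad\text{and } w_j>0\text{ only if }\Gamma(j)\subseteq F_r .
\end{equation}
Let $S$ consist of the arms $j$ with $w_j>0$, $w(N(j))\le16$ and $j\notin\bigcup_sF_s$. Put $S_r=S\cap V_r$, and let $z=w/16$ on $S$ and $z=0$ elsewhere. Then $z$ is a packing.

\smallskip\noindent\emph{Properties (i) and (iii).}
Since $y_i=e^{1-h_i}$, property (i) follows from \eqref{eq-scales} and \eqref{eq-w}. By \eqref{eq-w}, no arm of $S$ sees an arm of $S$ in a lower layer. So every in-neighbor in $S$ of an arm $i\in S_r$ has $y$-weight at least $e^{-b_r}$. As $y(N^-(i))\le b_r$, there are at most $b_re^{b_r}\le e^{2b_r}$ of them.

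\smallskip\noindent\emph{Property (ii).}
Fix $j\in V_r$, and let $\Pb^j$ be the probability measure with density $w_j/y_j$. It does not change the law of the other bands' randomness. For $Y=w(N(j)\cap V_r)$, the conditional Jensen inequality gives
\[\E e^{M_rY}\le\E e^{\xi(N(j)\cap V_r)}\le e^{(e-1)M_r}.\]
By \eqref{eq-w} and Jensen's inequality, $M_r\E^jY\le\ln\E^je^{M_rY}\le eM_r$. The other bands contribute at most $1$ to $\E^jw(N(j))$. Thus $\E^jw(N(j))\le4$, and $\Pb^j(w(N(j))>16)\le1/4$. It follows that
\[\E z_j=\frac{y_j}{16}\,\Pb^j(j\in S)\ge\frac{y_j}{16}\Big(\frac34-\sum_{s>r}\Big[\frac1{\ell_s}+M_s\,y(N^-(j)\cap V_s)\Big]\Big).\]
We multiply by $h_j$ and sum over $j$. For each $s\ge2$, the packing constraint and \eqref{eq-scales} give
\[M_s\sum_{j\in V_{<s}}y_jh_j\,y(N^-(j)\cap V_s)\le M_sb_{s-1}\,y(V_s)\le\frac18\sum_{i\in V_s}y_ih_i .\]
Hence $\E\sum_jz_jh_j\ge\frac1{16}(\frac34-\frac18-\frac18)H(y)\ge\kappa/192$, and some outcome satisfies (ii).\qed

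\subsection{Proof of Lemma \ref{lem-search}}

Let $W=\sum_iz_ih_i$ and $\pi_i=z_ih_i/W$. We show that $\sum_i\pi_i\Pb_i(\mathcal E_i)\le1/2$. Note that $\eps|z|\le5\eps\alpha\le1$.

Let $Z_i(t)$ be the likelihood ratio of the first $t$ rounds under $\Pb_i$ against $\Pb_0$. It is a product of one factor $1\pm2\eps$ for each observation of $i$. Let $\tau_i$ be the first time at which
\[\text{(a)}\quad O_i(t)\ge\frac{h_i}{64\eps^2}\qquad\text{or}\qquad\text{(b)}\quad Z_i(t)\ge e^{h_i/8}.\]
Put $\bar Z_i(t)=Z_i(t\wedge\tau_i)$, so $\bar Z_i(t)\le2e^{h_i/8}$. For $j\in S$, call the pair $(j,r)$ {\em overloaded} at time $t$ if
\[\sum_{i\in N(j)\cap S_r}z_i\bar Z_i(t)>2z(N(j)\cap S_r)+2^{-r}.\]
For $i\in S_r$, let $\sigma_i$ be the first time $t\le T$ at which (a) or (b) holds, or
\[\text{(c)}\quad(j,r)\text{ is overloaded for some }j\in N^-(i)\cap S.\]
Set $\sigma_i=\infty$ if there is no such time. Every event $\mathcal A$ determined by the history up to $\sigma_i\wedge T$ satisfies
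\begin{equation}\label{eq-com}
\Pb_i(\mathcal A)\le2e^{h_i/8}\,\Pb_0(\mathcal A).
\end{equation}
We bound four contributions by $1/8$ each.

\smallskip\noindent\emph{Stopping by (c).}
Let $\lambda=b_r^2=e^{a_r/4}$. Under $\Pb_0$ the arms are independent, so
\[\prod_{i\in N(j)\cap S_r}\big(1+\lambda z_i\bar Z_i(t)\big)\]
is a nonnegative martingale. It starts at a value at most $\exp(\lambda z(N(j)\cap S_r))$. By Lemma~\ref{lem-tame}(i), $\lambda z_i\bar Z_i(t)\le2e^{-a_r/8}\le1$. Since $1+u\ge e^{u/2}$ on $[0,1]$, the maximal inequality shows that $(j,r)$ is ever overloaded with $\Pb_0$-probability at most $\exp(-2^{-r-1}b_r^2)$. By Lemma~\ref{lem-tame}(iii) and \eqref{eq-com},
\[\Pb_i(\sigma_i\le T,\ \text{(c) holds at }\sigma_i)\le2\exp\big(b_r/8+2b_r-2^{-r-1}b_r^2\big)\le\tfrac18,\]
because $b_r\ge e^{rt_0/8}$.

\smallskip\noindent\emph{Stopping by (b).}
Under $\Pb_i$, the process $Z_i(t)(1+4\eps^2)^{-O_i(t)}$ is a nonnegative martingale. Up to time $\tau_i$ we have $(1+4\eps^2)^{O_i(t)}\le2e^{h_i/16}$. So (b) holds at $\sigma_i\le T$ with $\Pb_i$-probability at most $2e^{-h_i/16}\le1/8$.

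\smallskip\noindent\emph{Stopping by (a).}
Changing measure round by round gives
\[\sum_iz_i\,\E_iO_i(\sigma_i\wedge T)=\E_0\sum_{t=1}^T\ \sum_{i\in N(I_t)\cap S}z_i\bar Z_i(t-1)\,\I\{\sigma_i\ge t\}.\]
Suppose $I_t\in S$. If $(I_t,r)$ is overloaded at time $t-1$, then layer $r$ contributes nothing to the inner sum. So the inner sum is at most $2z(N(I_t))+\sum_r2^{-r}\le3$.

At the $u$-th play outside $S$, if it occurs, the inner sum is at most $\sum_iz_i\bar Z_i(t-1)$. By optional stopping, the expected contribution of this play is at most $|z|$. There are at most $\eps T$ such plays, so the whole expression is at most $4T$. Markov's inequality gives
\[\sum_i\pi_i\,\Pb_i(\sigma_i\le T,\ \text{(a) holds at }\sigma_i)\le\frac{256\eps^2T}W\le\frac{256\cdot192}{10^6}<\frac18.\]

\smallskip\noindent\emph{No stopping.}
The events $\mathcal E_i$ are disjoint. By \eqref{eq-com} and $W\ge1/192$,
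\[\sum_i\pi_i\,\Pb_i(\mathcal E_i,\ \sigma_i=\infty)\le\max_i2\pi_ie^{h_i/8}\le\max_i384\,h_ie^{-3h_i/8}\le\frac18.\]
Adding the four bounds proves the lemma.\qed

\subsection{Proof of Theorem \ref{thm-sep}}

\emph{The graph.}
For $l\in[r]$ let $m_l=2^{32\cdot2^{r-l}}$. The arms are the strings $(u_1,w_1,\dots,u_r,w_r)$ with $u_l\in\{0,1\}$ and $w_l\in[m_l]$. Two distinct arms are adjacent when the first coordinate in which they differ is one of the $w_l$. Then $\log K=\Theta(2^r)$.

A {\em cell} of level $l$ is the set of arms with a given prefix ending in $u_l$. It consists of $m_l$ {\em blocks}, one for each value of $w_l$, and different blocks of a cell are completely joined. For $l<r$, a block consists of two cells of level $l+1$ with no edges between them.

Let $\kappa_l$ be the largest entropy of a packing inside a cell of level $l$. If the packing meets two blocks, its mass is at most $2$, so its entropy is $O(2^{r-l})$. Otherwise its entropy is at most $2\kappa_{l+1}$, or at most $1$ if $l=r$. By induction, $\kappa\le2\kappa_1=O(2^r)$. With Proposition~\ref{prop}, $\kappa=\Theta(\log K)$.

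\smallskip\noindent\emph{The adversary.}
Let $\eps^2=r2^r/(8T)$ and $n_l=\lceil2^{r-l}/\eps^2\rceil$. The assumption on $T$ gives
\[\eps\le1/4,\qquad\eps T\le n_l/2,\qquad(1+4\eps^2)^{n_l}\le\sqrt{m_l}.\]
The adversary draws a target arm uniformly at random. It runs $r$ epochs of $\lfloor T/r\rfloor$ rounds, and sets all rewards to $0$ afterwards. In epoch $l$ there is one {\em live} cell of level $l$ for each $(u_1,\dots,u_l)$. Arms outside the live cells are {\em dead} and have reward $0$.

A round {\em inspects} a live cell if the played arm is in that cell or is dead. The cell is {\em spent} once it has been inspected $n_l$ times in the epoch. In each round, every block of a live cell draws an independent Bernoulli reward, shared by its arms. The mean is $1/2$, except that the target's block has mean $1/2+\eps$ while its cell is not spent.

A live arm reveals the rewards of all blocks in its cell, and nothing about other live cells. We help the player by revealing all rewards when a dead arm is played.

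For a block $w$, let $Z_w$ be the product, over the first $n_l$ inspections of its cell or all of them if there are fewer, of $1+2\eps$ for reward $1$ and $1-2\eps$ for reward $0$. At the end of the epoch, one block of each live cell is selected and announced. In the target's cell it is the target's block. In every other cell, block $w$ is selected with probability proportional to $Z_w$. The cells inside the selected blocks are live in the next epoch.

\smallskip\noindent\emph{The target's cell stays hidden.}
The transcript consists of the plays, observations and announcements. Let $\Pb_u$ be its law given that the binary coordinates of the target are $u\in\{0,1\}^r$. Let $\Pb_\emptyset$ be its law when there is no target and every cell uses the proportional rule.

Consider epoch $l$ and the live cell indexed by $(u_1,\dots,u_l)$. If block $w$ is announced there, the epoch multiplies the likelihood ratio $d\Pb_u/d\Pb_\emptyset$ by
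\[W_l=\frac{Z_w/m_l}{Z_w/\sum_{w'}Z_{w'}}=\frac1{m_l}\sum_{w'}Z_{w'}.\]
Under $\Pb_\emptyset$ and given the earlier epochs, $Z_w$ and $Z_wZ_{w'}$ for $w\ne w'$ are final values of martingales with mean $1$. The conditional mean of $Z_w^2$ is at most $(1+4\eps^2)^{n_l}$. So $W_l$ has conditional mean $1$ and conditional variance at most $m_l^{-1/2}$. Telescoping the product gives
\begin{equation}\label{eq-tv}
\E_\emptyset\Big|\prod_lW_l-1\Big|\le\sum_lm_l^{-1/4}\le2^{-7}.
\end{equation}

\smallskip\noindent\emph{The regret.}
Call a round of an epoch {\em lost} if the target's cell is not spent and the played arm is outside it. The target always has the largest mean, so the expected regret against it is at least the expectation of
\[\Phi_u=\min\big\{\eps T,\ \eps\cdot\#\{\text{lost rounds}\}+\tfrac12\#\{\text{plays of dead arms}\}\big\}.\]
This is a function of $u$ and the transcript.

Fix a transcript. If it has more than $\eps T$ plays of dead arms, then $\Phi_u\ge\eps T/2$ for all $u$. Otherwise, every cell spent in epoch $l$ was played at least $n_l/2$ times in that epoch. There are at most $2T/(rn_l)\le2^l/4$ such cells. The played arm lies in at most one of the $2^l\ge2$ live cells. So every round of every epoch is lost for at least a quarter of the values of $u$. The epochs contain at least $T/2$ rounds, so in both cases the average of $\Phi_u$ over $u$ is at least $\eps T/8$.

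By \eqref{eq-tv}, the average of $\E_u\Phi_u$ is at least $(1/8-2^{-7})\eps T$. Hence some fixed target gives regret $\Omega(\sqrt{r2^rT})=\Omega(\sqrt{\kappa T\log\log K})$.\qed

\end{document}
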